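# PROJECTION ALGORITHMS FOR SEMIALGEBRAIC SPLIT FEASIBILITY NEED NO BOUNDEDNESS ASSUMPTION FOR ALMOST EVERY MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract:** Convergence theorems based on the Kurdyka–Łojasiewicz (KL) property usually assume that the iterates are bounded. We remove this assumption for the split feasibility problem $x\in C$, $Ax\in Q+b$, with arbitrary closed semialgebraic sets $C$ and $Q$. For all $A$ outside a set of lower dimension, all $b$ and all starting points, the CQ algorithm with an Armijo-type search, or with a fixed stepsize below $1/\|A\|^2$, converges to a critical point. The proof shows that a KL inequality holding uniformly in space survives generic linear coupling, and it applies to other descent methods. Convergence is linear for generic $(A,b)$, and for all $(A,b)$ when the sets are finite unions of polyhedra. Some matrix causes divergence for every algebraic cone that is not a finite union of subspaces. For every $\lambda\in(1,2)$, the stepsize $\lambda/\|A\|^2$ can cause divergence on an open set of matrices.

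**Key words:** *non-convex split feasibility problem, CQ algorithm, Kurdyka–Łojasiewicz property, boundedness of iterates, transversality at infinity*

**Mathematics Subject Classification:** *90C26, 90C30, 14P10*

## 1 Introduction

Given nonempty closed sets $C\subseteq R^n$ and $Q\subseteq R^m$, an $m\times n$ matrix $A$ and a vector $b\in R^m$, the split feasibility problem (SFP) asks for a point with
$$x\in C,\qquad Ax\in Q+b. \tag{1.1}$$
The problem goes back to Censor and Elfving [9]. Its best known method is Byrne's CQ algorithm [8]:
$$y^{k+1}\in P_Q(Ax^k-b),\qquad x^{k+1}\in P_C\big(x^k-\alpha_kA^T(Ax^k-y^{k+1}-b)\big). \tag{1.2}$$
For a solvable convex problem and a fixed stepsize in $(0,2/\|A\|^2)$, the distance to any solution is nonincreasing, so the iterates are automatically bounded.

This argument is lost without convexity. Chen, Pong, Tan and Zeng [10] and Gibali, Sabach and Voldman [14] studied the non-convex SFP by the KL method of [1, 2, 6]. Yang, Qu and Qiu [22] added an Armijo-type search that avoids computing $\|A\|$. They proved that, for semialgebraic sets, their two algorithms converge to critical points *if the generated sequence is bounded*. The KL inequality is local, so this method needs the sequence to have a cluster point.

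The usual way to obtain one is to require bounded level sets, which excludes many problems. If $C$ is a set of sparse vectors or low-rank matrices containing a subspace of dimension greater than $m$, there are unbounded level sets for every $A$. Inequality constraints $Ax\ge b$ cause the same difficulty. Moreover, divergence does occur, even for a uniquely solvable $2\times2$ matrix completion problem (Example 5.2).

Boundedness is known in some special settings. Luo and Tseng [19] treated quadratic problems over one polyhedron by error bounds. Meshulam [20] bounded successive projections onto finitely many affine subspaces; see [3] for a recent extension. Josz [15] derived convergence of the gradient method from boundedness of the continuous gradient trajectories. Generic data have also been studied. Drusvyatskiy, Ioffe and Lewis [12, 13] obtained local regularity under generic translations and tilts. Borwein and Moors [7] and Dinh, Jelonek and Pham [11] showed that generic linear images of closed convex cones and of closed semialgebraic sets are closed. Kurdyka, Orro and Simon [16] proved a Sard theorem for asymptotic critical values. None of these results bounds all runs of (1.2) for general semialgebraic sets.

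In this paper we prove the following for closed semialgebraic $C$ and $Q$. The statements cover both algorithms of [22], and (1.2) with a fixed stepsize below $1/\|A\|^2$.

1. For generic $A$, *every* $b$ and *every* starting point, $\{x^k\}$ has finite length and converges. It is enough for $A$ to be generic among Toeplitz matrices, or among matrices with orthonormal rows (Theorem 4.5).
2. The convergence is linear for generic $(A,b)$. It is linear for all $(A,b)$ if $C$ and $Q$ are finite unions of polyhedra, as in the outlier and Sudoku examples of [22] (Theorem 4.6).
3. For every $A$ and generic $b$, a run converges to a solution once its residual falls below a threshold that does not depend on the run (Theorem 4.7).

In the first two statements the limit is critical and need not solve (1.1). The first rests on our main result, Theorem 3.2: if two semialgebraic functions $f$ and $g$, closed and bounded below, satisfy the KL inequality uniformly in space, then so does $f(x)+g(Ax-b)$ for generic $A$ and all $b$. The same holds for its penalized form. For these objectives, boundedness can therefore be dropped from the general descent theory of [1, 2, 6].

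Section 2 fixes the model and the tools. Section 3 proves the inequalities at infinity, and Section 4 applies them to the algorithms. Section 5 shows that the restrictions on the data and the stepsize are needed.

## 2 The Problem and Some Preliminaries

We write $\partial$ for the limiting subdifferential, $\delta_S$ for the indicator of $S$, $N_S=\partial\delta_S$ for the normal cone and $P_S$ for the set of nearest points [21]. A point $z$ is *critical* for $F$ if $0\in\partial F(z)$. Linear convergence means R-linear convergence. The letter $K$ denotes a constant that may change from line to line.

We use the standard facts of semialgebraic geometry [4]: quantifier elimination, cell decomposition, semialgebraic selections, the monotonicity theorem and Sard's theorem. A semialgebraic subset of a semialgebraic manifold is *thin* if it has smaller dimension. Equivalently, it has empty interior, or measure zero. *Generic* means outside a thin set.

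Put $z=(x,y)$ and $r=Ax-y-b$. As in [14, 22], we model (1.1) by minimizing
$$\psi(x,y)=\delta_C(x)+\delta_Q(y)+\tfrac12\|r\|^2 .$$
Throughout, $C$ and $Q$ are nonempty, closed and semialgebraic. We also treat the more general functions
$$\Psi(x,y)=f(x)+g(y)+\tfrac12\|r\|^2,\qquad \Phi(x)=f(x)+g(Ax-b).$$
By [21, 8.8 and 10.5], the subgradients of $\Psi$ are the vectors
$$w=(v+A^Tr,\ u-r),\qquad v\in\partial f(x),\quad u\in\partial g(y). \tag{2.1}$$

**Definition 2.1.** A function $F:R^N\to R\cup\{+\infty\}$ is *admissible* if it is lower semicontinuous, semialgebraic and bounded below. An admissible $F$ is *globally KL* if for every $t\in R$ there are $c>0$, $\eta\in(0,1]$ and $\theta\in[\frac12,1)$ such that
$$\operatorname{dist}(0,\partial F(z))\ge c\,|F(z)-t|^\theta\quad\text{for all } z \text{ with } |F(z)-t|<\eta. \tag{2.2}$$
It has *exponent* $\frac12$ if $\theta=\frac12$ works for every $t$.

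The point is that $z$ is not confined to a bounded set. Given $T$, cover $[\inf F,T]$ by finitely many intervals on which (2.2) holds. This gives a nonempty finite set $\mathcal T$, a constant $c>0$ and a rational $\theta\in[\frac12,1)$ with
$$\operatorname{dist}(0,\partial F(z))\ge c\operatorname{dist}(F(z),\mathcal T)^\theta\quad\text{whenever }F(z)\le T. \tag{2.3}$$

**Definition 2.2.** A semialgebraic $C^1$ manifold $\mathcal A$ of $m\times n$ matrices is *rich* if
$$\{H\xi:H\in T_A\mathcal A\}+\operatorname{span}\{A\xi\}=R^m\qquad\text{for all }A\in\mathcal A,\ \xi\ne0 .$$

**Remark 2.3.** The following families are rich.

(1) All $m\times n$ matrices.

(2) The matrices $A_0+H$, with $A_0$ fixed and $H$ Toeplitz. If $u\perp H\xi$ for all such $H$, then $(\sum u_i\lambda^i)(\sum\xi_j\lambda^{-j})\equiv0$, so $u=0$.

(3) The matrices with orthonormal rows, where $m\le n$. The tangent space contains $AS$ for every skew-symmetric $S$, and the vectors $AS\xi$ fill $A(\xi^\perp)$.

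**Lemma 2.4** ([5]). *Let $F$ be admissible.*

(i) *The domain of $F$ has a finite partition into semialgebraic $C^1$ manifolds $M$, called strata, such that $F|_M$ is $C^1$ and $\langle w,\tau\rangle=D(F|_M)(z)\tau$ for all $z\in M$, $w\in\partial F(z)$ and $\tau\in T_zM$.*

(ii) *For every bounded set $B$ and every $t$, (2.2) holds for $z\in B$ with suitable $c,\eta,\theta$.*

We call $U\times(R_0,\infty)$ a *tail* if $U\subseteq R^d$ is an open ball. The next lemma is of a type familiar in stratification theory; compare [18].

**Lemma 2.5.** (i) *In any finite semialgebraic partition of a tail, some member contains a tail.*

(ii) *Let $\phi(p,R)$ be a bounded semialgebraic map on a tail. On a smaller tail, $\phi$ and $\phi_\infty=\lim_{R\to\infty}\phi(\cdot,R)$ are $C^1$, and for each $p$,*
$$D_p\phi(p,R)\to D\phi_\infty(p),\qquad \partial_R\phi(p,R)\to0\qquad(R\to\infty).$$

*Proof.* (i) Take a compatible cylindrical decomposition and the top cell over an open base cell. Its lower boundary is continuous, hence bounded on a small ball.

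(ii) We may assume $\phi$ is scalar. By (i), on some tail $\phi$ is $C^2$ and each $\partial_R\partial_{p_i}\phi$ has constant sign. So $\partial_{p_i}\phi$ tends monotonically to a semialgebraic function $\lambda_i(p)$ with values in $[-\infty,\infty]$. On a smaller ball, each $\lambda_i$ is finite and continuous, or identically $+\infty$, or identically $-\infty$. Apply monotone convergence to
$$\phi(p+\tau e_i,R)-\phi(p,R)=\int_0^\tau\partial_{p_i}\phi(p+se_i,R)\,ds .$$
This excludes the infinite cases and gives $\lambda_i=\partial_{p_i}\phi_\infty$. Finally, $\partial_R\phi(p,R)$ has a limit in $[-\infty,\infty]$, which must be zero because $\phi$ is bounded. □

An admissible $F$ is *piecewise quadratic* if its domain is a finite union of relatively open polyhedra, on each of which $F$ is a polynomial of degree at most two. Neither convexity nor continuity is required. This class is closed under sums and affine substitutions.

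**Proposition 2.6.** *An admissible $F$ is globally KL in each of the following cases.*

(i) *$F$ takes finitely many values, as do indicators, $\|\cdot\|_0$ and the rank.*

(ii) *$F$ has bounded level sets.*

(iii) *$F(x,y)=f(x)+g(y)$ with $f$ and $g$ globally KL.*

(iv) *$F$ is piecewise quadratic. In this case the exponent is $\frac12$.*

*Proof.* Case (i) is immediate, and (ii) follows from Lemma 2.4(ii).

(iii) If (2.2) fails at $t$, there are $z_j$ and $w_j\in\partial F(z_j)$ with $F(z_j)\to t$ and $\|w_j\|<|F(z_j)-t|^{1-1/j}/j$. Since $f$ and $g$ are bounded below, we may assume $f(x_j)\to t_1$ and $g(y_j)\to t_2$, with $t_1+t_2=t$. For some $c>0$, some $\theta<1$ and all large $j$,
$$\|w_j\|\ge c\max\{|f(x_j)-t_1|,|g(y_j)-t_2|\}^\theta\ge c\,(|F(z_j)-t|/2)^\theta ,$$
a contradiction.

(iv) Let $q$ be the quadratic of one piece, viewed as a function on the affine hull of that piece. If $q$ has no critical point there, then $\|\nabla q\|$ is bounded away from zero. Otherwise $q$ has one critical value $t_q$, and diagonalization gives $\|\nabla q\|^2\ge c|q-t_q|$. A Fréchet subgradient $w$ of $F$ at a point $z$ of the piece projects onto $\nabla q(z)$. Hence
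$$\|w\|^2\ge c\min\{1,\operatorname{dist}(F(z),\mathcal T)\},$$
where $\mathcal T$ is the finite set of the values $t_q$. This inequality passes to limiting subgradients and gives (2.2) with $\theta=\frac12$. □

## 3 Transversality and the KL Property at Infinity

We first show that, for generic $A$, subgradients of $f$ and $g$ cannot nearly cancel far from the origin.

**Theorem 3.1.** *Let $f$ and $g$ be globally KL, and let $\mathcal A$ be rich. There is a thin set $\Sigma\subset\mathcal A$ with the following property. For every $A\in\mathcal A\setminus\Sigma$ and $T\in R$ there is $\kappa\in(0,1]$ such that*
$$\|v+A^Tu\|\ge\kappa\|u\|\qquad\text{for all }v\in\partial f(x),\ u\in\partial g(y), \tag{3.1}$$
*whenever $f(x)\le T$, $g(y)\le T$, $\|x\|\ge1/\kappa$ and $\|Ax-y\|\le\kappa\|x\|$.*

*Proof.* Let $\Sigma_T$ be the set of $A\in\mathcal A$ for which no $\kappa$ works, and let $\Sigma=\bigcup_T\Sigma_T$. These sets are semialgebraic by quantifier elimination. The union can be taken over integers $T$, so it suffices to show that each $\Sigma_T$ is thin. Suppose that one is not. Then there is a semialgebraic $C^1$ chart $p\mapsto A=A(p)$ of $\mathcal A$, defined on an open ball, with values in $\Sigma_T$.

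*Step 1: a family of counterexamples.* For $R>1$, consider the tuples $(x,y,v,u)$ with
$$\|x\|=R,\quad f(x)\le T,\quad g(y)\le T,\quad v\in\partial f(x),\quad 0\ne u\in\partial g(y).$$
Let $e_*(p,R)$ be the infimum over these tuples of
$$e=\frac{\|Ax-y\|}{R}+\frac{\|v+A^Tu\|}{\|u\|}.$$
Since $A(p)\in\Sigma_T$, we have $\liminf_{R\to\infty}e_*(p,R)=0$. By the monotonicity theorem, the limit is zero. So $e_*<1$ on a tail. There we select $x,y,v,u$ as semialgebraic functions of $(p,R)$ with $e<e_*+1/R$.

The maps
$$\xi=x/R,\qquad \zeta=(Ax-y)/R,\qquad \hat u=u/\|u\|$$
are bounded. Their limits satisfy $\|\xi_\infty\|=\|\hat u_\infty\|=1$ and $\zeta_\infty=0$. Also $\|v\|\le(\|A\|+2)\|u\|$. After shrinking the tail, all these maps are $C^1$, and Lemma 2.5(ii) holds for $\xi$ and $\zeta$. We may also assume that $x$ stays in one stratum of $f$ and $y$ in one stratum of $g$.

*Step 2: the function values vary slowly.* We claim that on a smaller tail, for each $p$ and as $R\to\infty$,
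$$D_p[f(x)]=O(\|u\|),\qquad D_p[g(y)]=O(\|u\|),\qquad \partial_R[g(y)]=o(\|u\|). \tag{3.2}$$
Take $\mathcal T,c,\theta$ from (2.3) for $f$, and define the semialgebraic function
$$\chi(s)=\sum_{t\in\mathcal T}\operatorname{sign}(s-t)\,|s-t|^{1-\theta}.$$
By Lemma 2.5(i), we may assume that $f(x)$ is constant or never lies in $\mathcal T$. In the first case its derivatives vanish. In the second case (2.3) gives $\chi'(f(x))\|v\|\ge c(1-\theta)$. So, for each partial derivative $D$,
$$|D[f(x)]|\le\frac{\|v\|}{c(1-\theta)}\,\big|D[\chi(f(x))]\big| .$$
The function $\chi(f(x))$ is bounded, so Lemma 2.5(ii) gives the first estimate. The same argument for $g$ gives the other two.

*Step 3: differentiation with respect to the matrix.* Fix $p$ and $H\in T_A\mathcal A$. Let a prime denote the derivative in $p$, at fixed $R$, in the direction for which $A'=H$. Then $x'=R\xi'$, and $y=Ax-R\zeta$ gives
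$$y'=R(H\xi+A\xi'-\zeta').$$
By Lemma 2.4(i) and (3.2), $\langle v,x'\rangle+\langle u,y'\rangle=O(\|u\|)$. Dividing by $R\|u\|$, we obtain
$$\Big\langle\frac{v+A^Tu}{\|u\|},\xi'\Big\rangle+\langle\hat u,H\xi\rangle-\langle\hat u,\zeta'\rangle=O(1/R).$$
As $R\to\infty$, the vector $\xi'$ stays bounded, $\zeta'\to0$ and $e\to0$. Therefore
$$\langle\hat u_\infty,H\xi_\infty\rangle=0\qquad\text{for all }H\in T_A\mathcal A .$$

Next, $y/R\to A\xi_\infty$. The coordinates of $\partial_Ry$ have limits, so $\partial_Ry\to A\xi_\infty$ by l'Hôpital's rule. Lemma 2.4(i) and (3.2) give $\langle\hat u,\partial_Ry\rangle\to0$. Hence $\langle\hat u_\infty,A\xi_\infty\rangle=0$ as well. Since $\mathcal A$ is rich, $\hat u_\infty=0$, a contradiction. □

The set $\Sigma$ does not involve $b$. We now prove the main result.

**Theorem 3.2.** *Let $f$ and $g$ be globally KL, let $\mathcal A$ be rich, and let $A\in\mathcal A\setminus\Sigma$. Then $\Psi$ and $\Phi$ are globally KL for every $b\in R^m$.*

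*Proof.* Fix $b$ and $t$. Choose $T$ so that $\Psi(x,y)<t+1$ implies $\|r\|\le T$, and $f(x)+g(y)<t+1$ implies $f(x),g(y)\le T$. Take $\kappa$ from Theorem 3.1.

Let $\Psi(x,y)<t+1$ and $\|x\|\ge(1+\|b\|+T)/\kappa$, so that (3.1) applies. For $w=(w_1,w_2)$ as in (2.1), we have $v+A^Tu=w_1+A^Tw_2$. Thus $\kappa\|u\|\le(1+\|A\|)\|w\|$. Since $r=u-w_2$ and $v=w_1-A^Tr$,
$$\|(v,u,r)\|\le K\|w\|, \tag{3.3}$$
with $K$ depending only on $\kappa$ and $\|A\|$.

Now $(v,u,r)$ is a subgradient at $(x,y,r)$ of the function $f(x)+g(y)+\frac12\|r\|^2$ of three independent variables. That function is globally KL by Proposition 2.6, and its value at this point is $\Psi(x,y)$. So (3.3) gives (2.2) for $\Psi$ at all the points considered. The remaining points with $\Psi<t+1$ form a bounded set, to which Lemma 2.4(ii) applies.

For $\Phi$, put $G(x,y)=f(x)+g(y)$. Let $\Phi(x)<t+1$, $\|x\|>(1+\|b\|)/\kappa$ and $y=Ax-b$. Inequality (3.1) holds at all points near $(x,y)$ where $G<t+1$. It is homogeneous in $(v,u)$, so it also holds for the horizon subgradients of $G$ at $(x,y)$. Hence the only horizon subgradient with $v+A^Tu=0$ is zero.

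This is the qualification condition of the chain rule [21, Theorem 10.6]. Consequently each $w\in\partial\Phi(x)$ equals $v+A^Tu$ for some $(v,u)\in\partial G(x,y)$, and (3.1) gives $\|(v,u)\|\le K\|w\|$. We conclude as before. □

Some hypothesis on $f$ and $g$ is unavoidable, because $g=0$ gives $\Phi=f$ for every $A$. For indicators the hypothesis is automatic, and we may take $T=0$ in Theorem 3.1. For $A\in\mathcal A\setminus\Sigma$, the derivation of (3.3) then gives
$$\|r\|\le K\operatorname{dist}(0,\partial\psi(x,y))\qquad\text{if }\ \|x\|\ge(1+\|b\|+\|r\|)/\kappa, \tag{3.4}$$
with $K$ and $\kappa$ independent of $b$.

A weaker estimate holds for every matrix. It is a version of the Sard theorem of [16], and the same differentiation proves it.

**Proposition 3.3.** *For every $A$ and generic $b$ there are $\delta,K>0$ such that*
$$\|r\|\le K(1+\|x\|)\operatorname{dist}(0,\partial\psi(x,y))\qquad\text{if }\ \|r\|\le\delta. \tag{3.5}$$

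*Proof.* As in (3.3), it suffices to find $\delta>0$ such that $(1+\|x\|)\|v+A^Tu\|\ge\delta$ whenever $v\in N_C(x)$, $u\in N_Q(y)$, $\|u\|=1$ and $\|r\|\le\delta$.

Suppose this fails along a sequence with $x$ bounded. In the limit we get $Ax-y=b$ and $(-A^Tu,u)\in N_{C\times Q}(x,y)$ with $u\neq0$. By Lemma 2.4(i), $b$ is a critical value of $(x,y)\mapsto Ax-y$ on a stratum of $C\times Q$. Such values form a thin set.

Suppose instead that it fails along a sequence with $\|x\|\to\infty$, for all $b$ in a ball. As in Step 1 above, we select $x,y,v,u$ as functions of $(b,R)$ on a tail, with
$$\|x\|=R,\qquad\|u\|=1,\qquad r\to0,\qquad R\|v+A^Tu\|\to0 .$$
Differentiate in $b$ in a direction $h$. By Lemmas 2.4(i) and 2.5, on a smaller tail we have $x'=O(R)$, $r'\to0$ and
$$0=\langle v,x'\rangle+\langle u,y'\rangle=\langle v+A^Tu,x'\rangle-\langle u,h\rangle-\langle u,r'\rangle .$$
So the unit vector $u_\infty$ is orthogonal to every $h$, which is impossible. □

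The local part of the next proof follows the idea of [13].

**Proposition 3.4.** *For generic $(A,b)\in R^{m\times n}\times R^m$ the following hold.*

(i) *If $z^*$ is critical and $\psi(z^*)>0$, then $\|z-z^*\|\le K\|w\|$ and $|\psi(z)-\psi(z^*)|\le K\|w\|^2$ for all $(z,w)$ near $(z^*,0)$ with $w\in\partial\psi(z)$.*

(ii) *The function $\psi$ is globally KL with exponent $\frac12$.*

(iii) *Two critical points with the same $x$ and the same value coincide.*

*Proof.* (i) Let $\Gamma$ be the graph of $N_{C\times Q}$. By Lemma 2.4(i), it lies in the union of the normal bundles of the strata, so $\dim\Gamma\le n+m$. Partition $\Gamma$ into finitely many smooth semialgebraic manifolds so that those of dimension $n+m$ are open in $\Gamma$. For $(z,\nu)\in\Gamma$, put
$$\Theta=\nu+(A^Tr,-r).$$
A variation $(H,h)$ of $(A,b)$ changes $\Theta$ to first order by $(H^Tr+A^Ts,-s)$, where $s=Hx-h$. If $r\ne0$, these vectors fill $R^{n+m}$.

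By parametric transversality, for generic $(A,b)$, zero is a regular value of $\Theta$ on the part of each manifold where $r\neq0$. Such zeros therefore lie on the manifolds of dimension $n+m$. Near each of them, $\Theta$ is a diffeomorphism from $\Gamma$ onto a neighborhood of $0$.

Let $z(w)$ be the first component of its inverse. Then $\|z(w)-z^*\|\le K\|w\|$ and $w\in\partial\psi(z(w))$. By Lemma 2.4(i),
$$\psi(z(w))-\psi(z^*)=\int_0^1\langle\tau w,Dz(\tau w)w\rangle\,d\tau=O(\|w\|^2).$$

(ii) The pairs $(A,b)$ for which (3.4) or (3.5) fails form a semialgebraic set of measure zero, and we exclude them. Suppose that $\psi(z_j)\to t$, $w_j\in\partial\psi(z_j)$ and $\|w_j\|<|\psi(z_j)-t|^{1/2}/j$.

If $\|x_j\|\to\infty$, then (3.4) gives $\|r_j\|=O(\|w_j\|)$. This forces $t=0$ and contradicts the choice of $w_j$. Otherwise a subsequence of $z_j$ tends to a critical point with value $t$. Then (3.5) gives a contradiction if $t=0$, and (i) gives one if $t>0$.

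(iii) If this fails on an open set of data, select two distinct such points semialgebraically. On a smaller open set, each selection is $C^1$ and stays in one stratum. Criticality and Lemma 2.4(i) give $\langle r,Ax'-y'\rangle=0$ for derivatives in $b$. So the gradient of the critical value with respect to $b$ is $-r$. The two values agree, hence so do the two residuals. Since the points have the same $x$, they coincide. □

## 4 The Projection Algorithms and Convergence Analysis

We restate the two algorithms of [22] with the shift $b$. The stopping test is omitted, since the iterates are constant once $r=0$.

**Algorithm 4.1.**

**Step 0** Choose $l\in(0,1)$, $\mu\in(0,\frac12)$, $x^0\in C$ and $y^0\in P_Q(Ax^0-b)$.

**Step 1** For $k=0,1,\dots$, compute (1.2), where $\alpha_k$ is the first of $1,l,l^2,\dots$ whose trial point satisfies
$$\alpha_k\|A^TA(x^{k+1}-x^k)\|\le\mu\|x^{k+1}-x^k\|. \tag{4.1}$$

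We also allow a fixed stepsize $\alpha>0$ with $\alpha\|A\|^2<1$ in place of this search.

**Algorithm 4.2.**

**Step 0** Choose $l$ and $\mu$ as above, $x^0\in C$ and $y^0\in Q$. Repeat Steps 1 and 2 for $k=0,1,\dots$.

**Step 1** Compute $x^{k+1}\in P_C(x^k-\alpha_kA^T(Ax^k-y^k-b))$, with $\alpha_k$ found by (4.1).

**Step 2** Compute $y^{k+1}\in P_Q(y^k+\beta_k(Ax^{k+1}-y^k-b))$, where $\beta_k$ is the first of $1,l,l^2,\dots$ with $\beta_k\|y^{k+1}-y^k\|\le\mu\|y^{k+1}-y^k\|$.

**Definition 4.1** (compare [2, 14]). A sequence $\{z^k\}\subset\operatorname{dom}F$ is a *descent sequence* for $F$, with steps $d_k\ge0$, if there are $\rho_1,\rho_2>0$ such that for all $k$:

(C1) $\ \rho_1d_k^2\le F(z^k)-F(z^{k+1})$;

(C2) $\ \operatorname{dist}(0,\partial F(z^{k+1}))\le\rho_2d_k$.

**Lemma 4.2** ([22]). *Algorithms 4.1 and 4.2 generate descent sequences for $\psi$, with $d_k=\|x^{k+1}-x^k\|$ and $d_k=\|z^{k+1}-z^k\|$ respectively. The constants depend only on $\|A\|$ and the stepsize parameters. Every cluster point is critical.*

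*Proof.* We recall the argument to show that it does not use boundedness. Let $\Delta x$ and $\Delta y$ be the increments. The searches give $\min\{1,\mu l/\|A\|^2\}\le\alpha_k\le1$ and $\mu l\le\beta_k\le1$.

Comparing $x^{k+1}$ with $x^k$ in the projection shows that the $x$-step lowers $\psi$ by at least
$$\frac{\|\Delta x\|^2}{2\alpha_k}-\frac{\|A\Delta x\|^2}{2}.$$
This is at least $\frac{1-\mu}2\|\Delta x\|^2$ under (4.1), and at least $\frac12(\alpha^{-1}-\|A\|^2)\|\Delta x\|^2$ for a fixed stepsize. The $y$-step does not raise $\psi$ in Algorithm 4.1, and lowers it by at least $\frac{1-\mu}2\|\Delta y\|^2$ in Algorithm 4.2. This proves (C1).

The optimality conditions of the projections show that $\partial\psi(z^{k+1})$ contains, respectively,
$$\big(A^TA\Delta x-\Delta x/\alpha_k,\ -A\Delta x\big)\quad\text{and}\quad\big(A^T(A\Delta x-\Delta y)-\Delta x/\alpha_k,\ \Delta y-\Delta y/\beta_k\big).$$
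This proves (C2). Finally, $d_k\to0$ and the graph of $\partial\psi$ is closed, so cluster points are critical. □

The usual KL argument [2] now gives a length bound that does not depend on where the sequence is.

**Lemma 4.3.** *Let $F$ be globally KL, and fix $T,\rho_1,\rho_2$. There are $K$ and $\theta<1$ such that every descent sequence with these constants and with $F(z^0)\le T$ satisfies*
$$\sum_{j\ge k}d_j\le K(F_k-F_\infty)^{1-\theta},\qquad F_k=F(z^k),\quad F_\infty=\lim F_k .$$
*If the exponent is $\frac12$, both sides tend to zero linearly.*

*Proof.* Take $\mathcal T,c,\theta$ from (2.3). Put $\Delta=F_j-F_{j+1}$ and $D=\operatorname{dist}(F_{j+1},\mathcal T)$. By (C1), (C2) and (2.3),
$$d_j\Delta^{1/2}\le\Delta/\sqrt{\rho_1},\qquad d_jD^\theta\le\rho_2d_j^2/c\le\rho_2\Delta/(c\rho_1).$$
Since $\theta\ge\frac12$ and $\Delta\le T-\inf F$, it follows that $d_j(\Delta+D)^\theta\le K\Delta$. On $[F_{j+1},F_j]$ we have $\operatorname{dist}(s,\mathcal T)\le\Delta+D$, and $d_j=0$ if $\Delta=0$. Hence
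$$d_j\le K\int_{F_{j+1}}^{F_j}\operatorname{dist}(s,\mathcal T)^{-\theta}\,ds .$$
Summation gives the bound, because $\mathcal T$ is finite.

For exponent $\frac12$, (2.2) at $t=F_\infty$ together with (C1) and (C2) gives $F_k-F_{k+1}\ge c'(F_{k+1}-F_\infty)$ for some $c'>0$ and all large $k$. So $F_k-F_\infty$ decreases geometrically. □

**Theorem 4.4.** *Let $f$ and $g$ be globally KL, let $\mathcal A$ be rich, and let $A\in\mathcal A\setminus\Sigma$. Alternatively, let $f$ and $g$ be piecewise quadratic and let $A$ be arbitrary. For every $b$ and $F\in\{\Psi,\Phi\}$, each descent sequence with $d_k=\|z^{k+1}-z^k\|$ has finite length and converges to a point $z^*$. This point is critical if $F(z^k)\to F(z^*)$. In the piecewise quadratic case the convergence is linear.*

*Proof.* Combine Theorem 3.2 or Proposition 2.6(iv) with Lemma 4.3. Criticality follows from (C2) and the definition of $\partial$. □

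With their usual fixed parameters, this covers proximal alternating minimization [1] and PALM [6] for $\Psi$. It also covers forward–backward splitting [2] for $\Phi$ when $\nabla g$ is Lipschitz.

We return to the SFP and write $r_k=\|Ax^k-y^k-b\|$. By (C1), this sequence is nonincreasing, and
$$2\rho_1d_k^2\le r_k^2-r_{k+1}^2. \tag{4.2}$$

**Theorem 4.5.** *Let $\mathcal A$ be rich. There is a thin set $\Sigma\subset\mathcal A$, depending only on $C$, $Q$ and $\mathcal A$, such that the following hold for every $A\in\mathcal A\setminus\Sigma$, every $b$ and every run of Algorithm 4.1 or 4.2.*

(i) *We have $\sum_kd_k<\infty$. The sequence $\{x^k\}$ converges, $\{y^k\}$ is bounded, and every cluster point of $\{z^k\}$ is critical. For Algorithm 4.2, $\{z^k\}$ converges.*

(ii) *There is $K$, independent of $b$ and of the run, such that*
$$\sup_k\|x^k\|\le\|x^0\|+K(1+\|b\|+r_0).$$
*If $\|x^0\|\ge K(1+\|b\|+r_0)$, then $\{x^k\}$ converges linearly to a solution of (1.1).*

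*Proof.* (i) By Proposition 2.6(i) and Theorem 3.2, $\psi$ is globally KL. Apply Lemmas 4.2 and 4.3, and note that $\|y^k\|\le\|Ax^k-b\|+r_0$.

(ii) Put $R=(1+\|b\|+r_0)/\kappa$. If $\|x^{k+1}\|\ge R$, then (3.4) and (C2) give $r_{k+1}\le Kd_k$. Together with (4.2), this yields
$$r_{k+1}\le qr_k,\qquad d_k\le r_k/\sqrt{2\rho_1}\le K_1(r_k-r_{k+1}), \tag{4.3}$$
where $q<1$ and $K_1$ do not depend on $b$ or on the run. Sum (4.3) from the last index $j\le k$ with $\|x^j\|<R$, or from $0$ if there is none. This gives $\|x^k\|\le\max\{\|x^0\|,R\}+K_1r_0$.

If $\|x^0\|\ge R+K_1r_0+r_0/\sqrt{2\rho_1}$, induction using (4.2) and (4.3) shows that $\|x^k\|\ge R$ for all $k$. Then $r_k$ and $d_k$ tend to zero linearly. □

**Theorem 4.6.** (i) *If $C$ and $Q$ are finite unions of polyhedra, then Theorem 4.5(i) holds for all $A$ and $b$, and the convergence is linear.*

(ii) *For any closed semialgebraic $C$ and $Q$ and generic $(A,b)\in R^{m\times n}\times R^m$, every run $\{(x^k,y^k)\}$ of either algorithm converges linearly to a critical point.*

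*Proof.* (i) Here $\psi$ is piecewise quadratic. Apply Proposition 2.6(iv) and Lemmas 4.2 and 4.3.

(ii) By Proposition 3.4(ii) and Lemma 4.3, $d_k\to0$ and $x^k\to x^*$ linearly. All cluster points of the bounded sequence $\{z^k\}$ are critical, with the same $x$ and the same value. By Proposition 3.4(iii), $z^k\to z^*$.

If $\psi(z^*)>0$, Proposition 3.4(i) gives $\|z^{k+1}-z^*\|\le Kd_k$ for large $k$. If $\psi(z^*)=0$, then $r_k\to0$ linearly, and $\|y^k-y^*\|\le\|A\|\|x^k-x^*\|+r_k$. □

Algorithm 4.2 was introduced in [22] to obtain convergence of $\{y^k\}$. By (ii), Algorithm 4.1 already has this property for generic data.

**Theorem 4.7.** *For every $A$ and generic $b$ there is $\delta>0$ such that every run of either algorithm with $r_k\le\delta$ for some $k$ converges linearly to a solution of (1.1).*

*Proof.* Take $\delta$ from Proposition 3.3, and assume $r_0\le\delta$. Put $\sigma_k=1+\|x^k\|$. Then $r_{k+1}\le K\sigma_{k+1}d_k$.

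If $r_{k+1}\ge r_k/2$, (4.2) gives $\rho_1d_k^2\le2r_{k+1}(r_k-r_{k+1})$. Otherwise it gives $d_k\le K(r_k-r_{k+1})$. In both cases,
$$d_k\le K\sigma_{k+1}(r_k-r_{k+1}).$$
The $d_k$ are bounded, so $\sigma_{k+1}\le K\sigma_k$. Hence $\sigma_{k+1}\le\sigma_k\big(1+K(r_k-r_{k+1})\big)$, and $\sigma_k\le\sigma_0e^{Kr_0}$. Thus $r_{k+1}=O(d_k)$, and (4.2) gives linear convergence of $r_k$ and $d_k$ to zero. □

At the stepsize $1/\|A\|^2$, condition (C1) may fail. Boundedness still holds, by the distance decrease argument of [12]. For orthogonal $A$, this case is the method of alternating projections between $AC$ and $Q+b$.

**Theorem 4.8.** *Let $\mathcal A$ be rich and $0\ne A\in\mathcal A\setminus\Sigma$. For every $b$, every sequence (1.2) with $x^0\in C$ and $\alpha_k=1/\|A\|^2$ is bounded.*

*Proof.* Rescale $A,Q,b$ so that $\|A\|=1$; this only changes $\kappa$. The matrix $\tilde A=[A\ \ (I-AA^T)^{1/2}]$ has orthonormal rows. Put
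$$X=C\times\{0\},\qquad Y=\{p\in R^{n+m}:\tilde Ap-b\in Q\}.$$
Then $(x^k,0)=p_{2k}$ for a sequence $\{p_j\}$ of alternating projections between $X$ and $Y$. The gaps $s_j=\|p_{j+1}-p_j\|$ are nonincreasing.

The normal cones are $N_X(x,0)=N_C(x)\times R^m$ and $N_Y(p)=\tilde A^TN_Q(\tilde Ap-b)$. By (3.1), there is $R$ such that $\|\nu_X+\nu_Y\|\ge\kappa\|\nu_Y\|$ for normals to $X$ and $Y$ at any points within $s_0$ of a point of norm at least $R$. With $c=\kappa/2$, it follows that $\|\nu_X+\nu_Y\|\ge c$ if either normal has length one.

Let $\|p_j\|\ge R$ and $s_j>0$. Let $S$ be $X$ for even $j$ and $Y$ for odd $j$. The unit vector $e=(p_j-p_{j+1})/s_j$ is normal to the other set at $p_{j+1}$. Let $\bar p$ minimize
$$\|p-p_{j+1}\|+\tfrac c3\|p-p_j\|\qquad\text{over }p\in S .$$
Suppose $\|\bar p-p_j\|\le cs_j/4$. Then the unit vector along $\bar p-p_{j+1}$ is within $c/2$ of $e$. Optimality gives $\operatorname{dist}(-e,N_S(\bar p))\le c/2+c/3<c$, which is impossible.

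So $\|\bar p-p_j\|>cs_j/4$. Comparing $\bar p$ with $p_j$ gives
$$s_{j+1}\le\|\bar p-p_{j+1}\|\le(1-c^2/12)s_j .$$
Therefore $\|p_j\|\le\max\{\|p_0\|,R+s_0\}+12s_0/c^2$ for all $j$. □

## 5 Divergent Sequences

We first determine the algebraic cones for which no matrix has to be excluded. The sparsity constraint is one of them, while a nontrivial rank constraint is not.

**Theorem 5.1.** *Let $C$ be the common zero set of a family of real homogeneous polynomials of positive degree, and let $Q=\{0\}$. All runs of Algorithm 4.1 are bounded for all $m$, $A$ and $b$ if and only if $C$ is a finite union of linear subspaces. Otherwise, for some $A$ and $b$, there is a run with $\|x^k\|\to\infty$ and $r_k\to0$. The same holds for Algorithm 4.2.*

*Proof.* Sufficiency follows from Theorem 4.6(i). For necessity, suppose $C$ is not such a union. The nonzero points near which $C$ is a $C^3$ manifold form a dense semialgebraic subset of $C$. If the second fundamental form vanished on this subset, each of its finitely many components would be an open part of a linear subspace. The polynomials would vanish on these subspaces, and $C$ would be their union. So the form is nonzero at some unit vector $\xi\in C$.

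Let $A$ be the orthogonal projection onto $\xi^\perp$, and put $E=T_\xi C\cap\xi^\perp$. In a conic neighborhood of $\xi$, the set $C$ consists of the points
$$x=t\xi+q+t\phi(q/t),\qquad t>0,\quad q\in E .$$
Here $\phi$ is a $C^3$ map into $(T_\xi C)^\perp$ with $\phi(q)=\phi_2(q)+O(\|q\|^3)$, and $\phi_2\not\equiv0$ is homogeneous quadratic. Choose $b\in E$ and $\eta>0$ such that $\phi_2(q)\ne0$ for $\|q-b\|\le\eta$. Then
$$2\psi=\|q-b\|^2+\|t\phi(q/t)\|^2,\qquad \partial_t\psi=-\|\phi_2(q)\|^2t^{-3}+O(t^{-4}).$$
For large $t_0$, these formulas cover the closed set
$$\Omega=\{x\in C:\|Ax-b\|\le\eta,\ \langle x,\xi\rangle\ge t_0\},$$
and $\psi>0>\partial_t\psi$ there. In particular, $\Omega$ has no critical point. On its compact part where $t\le t_0+1$, we have $\psi\ge\varepsilon$ for some $\varepsilon>0$.

Start at $q=b$, with $t>t_0+1$ so large that $\psi<\min\{\varepsilon,\eta^2/2,\rho_1\}$. By (C1), this inequality persists and all steps are shorter than $1$. The run can neither enter nor jump over the part where $t_0\le t\le t_0+1$, so it stays in $\Omega$. By Lemma 4.2 it has no cluster point, and therefore $t\to\infty$. Finally, (C2) gives $\nabla_q\psi=q-b+O(t^{-2})\to0$, so $r_k\to0$. □

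In particular, "generic $b$" cannot be replaced by "every $b$" in Theorem 4.7. The next example shows that the condition $r_k\le\delta$ in that theorem is also needed.

**Example 5.2.** Let $C$ be the set of $2\times2$ matrices of rank at most one, $AX=(X_{11},X_{12},X_{21})$ and $Q=\{0\}$. For every $b$ with positive entries, (1.1) has exactly one solution. Nevertheless, both algorithms have divergent runs.

For $X\in C$ with $X_{22}=-t<0$, write $u=X_{12}$ and $v=X_{21}$. Then
$$2\psi=(b_1+uv/t)^2+(u-b_2)^2+(v-b_3)^2 .$$
Let $\Omega=\{X\in C:t\ge t_0,\ 2\psi\le b_1^2+\eta^2\}$, with $0<\eta\le1$. On $\Omega$, the entries $u,v$ are bounded, so $(u-b_2)^2+(v-b_3)^2\le\eta^2+O(1/t_0)$.

Fix $t_0$ large. For all small $\eta$ we get $uv\ge b_2b_3/2$ on $\Omega$. Hence $\partial_t\psi<0$ and $t\ge b_1b_2b_3/\eta^2$ there. By (C1), steps from $\Omega$ have length at most a constant $M$ independent of $\eta$. Choose $\eta$ so small that $b_1b_2b_3/\eta^2>t_0+M$. Then $\Omega$ is invariant. It is also nonempty, closed and free of critical points, so every run starting in it tends to infinity.

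Finally, the stepsize bound in Theorems 4.5 and 4.8 cannot be raised towards Byrne's value $2/\|A\|^2$.

**Proposition 5.3.** *Let $C=\{(h,\tau)\in R^2\times R:\|h\|\,|\tau|=1\}$, $Q=\{0\}\subset R$ and $b=0$. For every $\lambda\in(1,2)$ there is a nonempty open set of $1\times3$ matrices $A$ for which (1.1) is solvable and (1.2) with $\alpha_k=\lambda/\|A\|^2$ has an unbounded run.*

*Proof.* Consider the matrices for which, after a rotation of the $h$-plane, $A/\|A\|=(0,s,c)$ with $0<s<s_0$ and $c=\sqrt{1-s^2}$. They form an open set. Write $h=(t,\omega\tau)$. The points of $C$ with $\omega=-c/s$ are solutions, and such points exist for small $\tau\ne0$.

The gradient step sends $(t,\omega\tau,\tau)$ to
$$(\tilde h,\tilde\tau)=\big(t,\ L(\omega)\tau,\ \gamma(\omega)\tau\big),$$
where
$$L(\omega)=(1-\lambda s^2)\omega-\lambda sc,\qquad \gamma(\omega)=1-\lambda c(s\omega+c).$$
Let $\omega_*=\lambda sc/(2-\lambda s^2)$ be the fixed point of $-L$. If $s_0$ is small, there is $\eta>0$ such that $-1+\eta\le\gamma(\omega)<0$ whenever $|\omega-\omega_*|\le1$.

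Assume $|\omega-\omega_*|\le1$, and let $t$ be large. By symmetry, every nearest point of $C$ to $(\tilde h,\tilde\tau)$ has the form $(\varrho\tilde h/\|\tilde h\|,\ \operatorname{sign}(\tilde\tau)/\varrho)$. Here $\varrho>0$ minimizes $(\varrho-\|\tilde h\|)^2+(1/\varrho-|\tilde\tau|)^2$. Thus $|\varrho-\|\tilde h\||\le1/\|\tilde h\|$, and $\varrho$, $\|h\|$ and $\|\tilde h\|$ all equal $t(1+o(1))$ as $t\to\infty$. The optimality condition gives
$$\varrho-\|\tilde h\|=(1/\varrho-|\tilde\tau|)/\varrho^2\ge\eta/(2t^3).$$
So the next iterate satisfies
$$t^+\ge t+\eta/(3t^3),\qquad \omega^+=-L(\omega)+o(1).$$
In particular, $|\omega^+-\omega_*|\le1-\lambda s^2+o(1)\le1$ for large $t$. A run started with $\omega=\omega_*$ and $t$ large therefore has $t\to\infty$. □
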